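# MESH-INDEPENDENT SYMMETRIC SOR FOR MODEL AUGMENTED SYSTEMS BY VARIABLE RELAXATION FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the point symmetric SOR method in lexicographic order is allowed a separate real relaxation factor for each unknown in each sweep. We treat finite difference Stokes and diffusion systems on $p^d$ nodes, $d\ge2$, with coefficients of bounded contrast. We construct a cycle of sweeps that halves the error in the energy norm, and whose length and factors are bounded independently of $p$. For the Stokes system and the Laplacian, forward sweeps alone need order $p$ sweeps to reach a fixed small tolerance, whatever their factors. For $d=2$ and large $p$, the exact solution is obtained in $O(\log p)$ sweeps if no bound is imposed on the factors. The results concern exact arithmetic, and the constants are large.

*Mathematics Subject Classification.* 65F10, 65N22.

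*Key words and phrases.* Augmented system, symmetric SOR, variable relaxation factors, mesh-independent convergence, finite termination.

## 1. Introduction

We are concerned with augmented systems

$$Kz=b,\qquad K=\begin{pmatrix}A&B\\ B^T&0\end{pmatrix},\qquad z=\begin{pmatrix}x\\ y\end{pmatrix},\tag{1.1}$$

with $A$ symmetric positive definite and $B$ of full column rank. The case $K=A$ is included.

Golub, Wu and Yuan [11] adapted successive overrelaxation (SOR) to (1.1), and several symmetric versions of their SOR-like method followed. In the ISSOR method of Salkuyeh, Shamsi and Sadeghi [17], the block $x$ is relaxed with the factor $2\omega/(2+\omega)$ in the forward sweep and with $2\omega/(2-\omega)$ in the backward sweep. On their Stokes example the method is still slower than the one-sided SOR-like method. This raises the question of how much a backward sweep with different factors can gain. We answer it for point relaxation, which needs no inner solves.

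On the model Poisson problem with $p\times p$ nodes, optimal SOR and SSOR need order $p$ sweeps per digit. Chebyshev or conjugate gradient acceleration of SSOR lowers this to order $\sqrt p$ [19]. Factors depending on the node were studied by Ehrlich [6], and schedules depending on the iteration by Yang and Mittal [18]. The slowness of such methods is usually attributed to their locality; see [16] for a recent discussion. Griebel [12] obtained mesh-independent convergence by applying Gauss–Seidel to an enlarged system that contains the unknowns of all coarser grids. We know of no published mesh-independent result for point relaxation of the original system.

We keep the original unknowns, equations and lexicographic order, and vary only the factors. For Stokes and diffusion matrices with coefficients of bounded contrast, which include Example 1 of [17], a bounded number of symmetric sweeps with bounded factors halves the error. Two features of the construction are shown to be necessary. Without backward sweeps, order $p$ sweeps are needed for the Stokes system and the Laplacian. With factors confined to $[0,2]$, at least order $\sqrt p$ sweeps are needed for the Laplacian. We also prove termination in $O(\log p)$ sweeps for two-dimensional grid matrices whose rectangular subproblems are nonsingular.

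The idea is to use the residuals at some nodes as memory, and grid lines as wires along which one sweep forms partial sums. The proofs borrow the commutator device of Ben-Or and Cleve [1], Blelloch's segmented scans [2], filtering by repeated summation [13], the BPX preconditioner [4], the inexact Uzawa iteration [3, 7], and nested dissection [9].

Section 2 introduces the method and shows which corrections it can reproduce. The relaxation factors are determined in Section 3. Section 4 contains the comparison with one-sided SOR, and Section 5 concludes.

## 2. The variable SSOR method

Let $K$ be symmetric and nonsingular of order $N$. Put $\mathcal D_i=K_{ii}$ if $K_{ii}\ne0$, and $\mathcal D_i=1$ otherwise.

**Algorithm 1: The variable SSOR method**

1. Choose a starting vector $z$ and real factors $\omega_i^{(k)},\hat\omega_i^{(k)}$.
2. For $k=1,2,\dots$ Do
   - (forward sweep) for $i=1,\dots,N$: $\ z_i\leftarrow z_i+\omega_i^{(k)}(b-Kz)_i/\mathcal D_i$;
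   - (backward sweep) for $i=N,\dots,1$: $\ z_i\leftarrow z_i+\hat\omega_i^{(k)}(b-Kz)_i/\mathcal D_i$.
3. EndDo

One relaxation multiplies the error $\xi=z-K^{-1}b$ by

$$R_i(\omega)=I-\omega\mathcal D_i^{-1}e_ie_i^TK.$$

Its inverse is $R_i(\omega/(\omega-1))$ if $K_{ii}\neq0$ and $\omega\ne1$, and is $R_i(-\omega)$ if $K_{ii}=0$. Distinct unknowns $i,j$ are *coupled* if $K_{ij}\neq0$. Relaxations of uncoupled unknowns commute. We identify a sweep with its error matrix. Zero factors are allowed, so any product of $k$ sweeps can be performed in $k$ steps of Algorithm 1.

**Model problems.** Let $\Omega_p=\{1,\dots,p\}^d$, $d\ge2$, and extend grid functions by zero outside $\Omega_p$. A *diffusion matrix* is defined by

$$v^TAv=\sum_{\{i,j\}}a_{ij}(v_i-v_j)^2,$$

where the sum runs over the edges of $\mathbb Z^d$ and the weights $a_{ij}$ are positive. Unit weights give the Laplacian $\Delta_p$. A *Stokes matrix* is a matrix (1.1) with

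$$A=\operatorname{diag}(A_1,\dots,A_d),\qquad (By)^{(l)}_i=y_i-y_{i-\mathbf e_l}\quad(i\in\Omega_p,\ 1\le l\le d),$$

where the $A_l$ are diffusion matrices and $\mathbf e_l$ is the $l$th lattice vector. Up to a diagonal scaling, Example 1 of [17] is the case $d=2$, $A_l=\Delta_p$.

We write $\|v\|_M^2=v^TMv$ and $S=B^TA^{-1}B$. The energy norm is $\|\xi\|_*=\|\xi\|_A$ for a diffusion matrix, and $\|\xi\|_*^2=\|\xi_x\|_A^2+\|\xi_y\|_S^2$ for a Stokes matrix.

We begin with an explicit example of what unequal forward and backward factors can do.

**Theorem 1.** *Let $K=A$ be positive definite, with the unknowns coloured red and black so that coupled unknowns have different colours. The ordering is arbitrary. For $0<\omega<2$, let $I-M_\omega^{-1}A$ be the ordinary SSOR matrix and $\mu$ the least eigenvalue of $M_\omega^{-1}A$. Let $C$ be the sweep with factor $1$ on red and $0$ on black unknowns. For $t\ge1$, let $\mathcal J_t$ be the symmetric step whose factors on (red, black) are $(\omega/t,\omega t)$ forward and $(\omega t,\omega/t)$ backward. Then*

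$$C\mathcal J_tC=C(I-\theta M_\omega^{-1}A)C,\qquad \theta=\frac{t+t^{-1}-\omega}{2-\omega}.\tag{2.1}$$

*Consequently, for each $k$, some product of $3k+1$ sweeps has $A$-norm at most $2\big(\frac{1-\sqrt\mu}{1+\sqrt\mu}\big)^k$.*

*Proof.* Write $A=D-L-L^T$ with $D$ diagonal and $L$ strictly lower triangular. Let $\Theta$ be diagonal, equal to $t^{1/2}$ on red and $t^{-1/2}$ on black unknowns, so that $\Theta L\Theta=L$. With $D_f=\Theta^2D/\omega$ and $D_b=\Theta^{-2}D/\omega$,

$$\mathcal J_t=I-(D_b-L^T)^{-1}(D_f+D_b-D)(D_f-L)^{-1}A=I-\theta\,\Theta M_\omega^{-1}\Theta^{-1}A.$$

The red columns of $C$ and the red rows of $AC$ vanish. Hence $C\Theta=t^{-1/2}C$ and $\Theta^{-1}AC=t^{1/2}AC$, which gives (2.1).

The matrix $C$ is an $A$-orthogonal projector. On its range, $CM_\omega^{-1}A$ is therefore $A$-selfadjoint with spectrum in $[\mu,1]$. Every $\theta\ge1$ is available, so we may take the reciprocals of the $k$ Chebyshev nodes of $[\mu,1]$. □

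For the five-point Laplacian in lexicographic order, a suitable $\omega$ gives $\mu\ge \mathrm{const}/p$ [19, Ch. 15]. Thus $O(\sqrt p)$ sweeps already halve the error. To remove the dependence on $p$ we need a more general form of (2.1).

**Grid matrices.** Let every node of $\Omega_p$ carry $\nu$ unknowns, called components. The unknowns are ordered by component, and lexicographically within each component. We call $K$ a *grid matrix* if the following hold.

- (G1) Coupled unknowns lie at nodes whose distance in the maximum norm is at most 1.
- (G2) The block of the first component is positive definite, and two of its unknowns are coupled exactly when their nodes are joined by an edge of $\mathbb Z^d$.
- (G3) The unknowns at any one node form a connected subgraph of the graph of $K$.

Diffusion and Stokes matrices are grid matrices, with $\nu=1$ and $\nu=d+1$.

Fix an even integer $c\ge8$ and let $p\ge3c$. Let $q=2^J-1$ be maximal with $qc\le p$, so that $q\ge3$ and $p\le 3cq$. Cut each axis into $q$ intervals with lengths between $c$ and $3c$. This divides $\Omega_p$ into *cells* indexed by $\Omega_q$. An $N\times q^d$ matrix is *cellwise* if each column is supported in the corresponding cell.

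In the rest of this section, the constants in $O(\cdot)$ depend only on $d,\nu,c$. The data are called *bounded* if, for some $\Lambda$, the nonzero entries of $K$ have moduli in $[1/\Lambda,\Lambda]$, and the entries of the given cellwise and diagonal matrices have moduli at most $\Lambda$. Factors are called *bounded* if their moduli are bounded in terms of $d,\nu,c,\Lambda$.

We shall use the following identity, which is checked by expansion. If $N_1^2=N_2^2=N_2N_1=0$, then

$$(I+N_1)(I+N_2)(I-N_1)(I-N_2)=I+N_1N_2.\tag{2.2}$$

**Lemma 1.** *Let $K$ be a grid matrix.*

*(a) If $u,v$ are supported in one cell and $v^TKu=0$, then $I+uv^TK$ is a product of $O(1)$ relaxations within distance 2 of that cell.*

*(b) If $U,V$ are cellwise and $V^TKU=0$, then $I+UV^TK$ is a product of $O(1)$ sweeps.*

*Bounded data give bounded factors.*

*Proof.* (a) Take three consecutive first-component unknowns $a,a',j_0$ on a grid line, with $j_0$ in the cell and $a,a'$ outside it. By (G1), $a$ is coupled to no unknown of the cell. Put

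$$\alpha=-K_{aa'}/K_{aa},\qquad \beta=-K_{aa'}/K_{a'a'},\qquad \gamma=\alpha\beta\in(0,1).$$

On the invariant plane spanned by $e_a,e_{a'}$,

$$R_a(\omega)=\begin{pmatrix}1-\omega&\omega\alpha\\0&1\end{pmatrix},\qquad R_{a'}(\omega)=\begin{pmatrix}1&0\\ \omega\beta&1-\omega\end{pmatrix}.$$

For $G=R_{a'}(\tfrac13)R_a(-\tfrac1{1+\gamma})R_{a'}(-1)$ we find, on this plane,

$$G=\begin{pmatrix}2&-\frac{2\alpha}{1+\gamma}\\[2pt]0&\frac{2(2+\gamma)}{3(1+\gamma)}\end{pmatrix},\qquad R_a(2)GR_a(2)G^{-1}=\begin{pmatrix}1&\frac{4\alpha(1-\gamma)}{2+\gamma}\\0&1\end{pmatrix}.$$

A product of relaxations at $a,a'$ has the form $I+XK$ with $X$ supported on $\{a,a'\}^2$. It is determined by its action on the plane, because the corresponding $2\times2$ block of $K$ is nonsingular. Therefore

$$R_a(2)GR_a(2)G^{-1}=I+e_aw^TK,\qquad w=\frac{4\alpha}{(2+\gamma)K_{a'a'}}(\alpha e_a+e_{a'}).$$

Here $w^TKe_a=0$ and $w^TKe_{j_0}\ne0$.

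Now suppose that $I+e_aw^TK$ is a product of relaxations for some $w$ with $w^TKe_a=0$. Then so is its inverse $I-e_aw^TK$. For $j$ in the cell and $\omega\le0$ we have $R_j(\omega)e_a=e_a$, and hence

$$R_j(\omega)^{-1}(I+e_aw^TK)R_j(\omega)(I-e_aw^TK)=I-\omega\,\frac{w^TKe_j}{\mathcal D_j}\,e_ae_j^TK.$$

If $w^TKe_j\ne0$, this matrix and its inverse give $I+te_ae_j^TK$ for every real $t$. We start with $j=j_0$ and continue along paths in the cell, each time taking for $w$ the unit vector of the preceding unknown. By (G2) and (G3), every unknown of the cell is reached.

Multiplying these matrices gives $I+te_av^TK$ and $I+te_au^TK$. Reversing the order of a product of relaxations turns $I+XK$ into $I+X^TK$, so we also obtain $I+tue_a^TK$. Now apply (2.2) with $N_1=ue_a^TK$ and $N_2=K_{aa}^{-1}e_av^TK$. The displayed formulas show that bounded data give bounded factors.

(b) The matrix $I+UV^TK$ is a product of commuting matrices of type (a), one for each cell. Colour the cells by the parities of their indices. Relaxations belonging to different cells of one colour are uncoupled. Hence, for each $k$, the $k$th relaxations of all cells of one colour form a single sweep. □

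**Scan programs.** Choose an oriented coordinate direction in $\Omega_q$, and cut the grid lines in that direction into segments. The associated *scan* $\Sigma$ replaces each entry of a vector by the sum of that entry and its predecessors in the same segment. The identity is a scan. So is $\Sigma^T$, and $\Sigma+\Sigma^T-I$ replaces each entry by the total of its segment.

A *program with $s$ registers* acts on vectors $w_1,\dots,w_s\in\mathbb R^{\Omega_q}$ by instructions

$$w_i\leftarrow0\qquad\text{or}\qquad w_i\leftarrow w_i+D\Sigma D'w_j\quad(i\ne j),\tag{2.3}$$

where $D,D'$ are diagonal and $\Sigma$ is a scan. It *computes* $H$ if, started with a vector $w$ in the first $t$ registers and zero in the others, it ends with $Hw$ in the first $t$ registers. A matrix formed from scans and diagonal matrices by boundedly many sums and products is computed by a program of bounded length with boundedly many registers.

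Number the nodes of each cell by local coordinates starting from 1. Given $s\le(c/2-3)^d$, choose $s$ positions whose coordinates are all even and lie in $[6,c-2]$. Let $E_i$, $1\le i\le s$, be the cellwise matrix whose columns are the first-component unit vectors at the $i$th position. Define $E_0$ in the same way for the position $(4,\dots,4)$, which we call the *tap*. Then $E_i^TKE_j=0$ for $i\neq j$, and $K_i=E_i^TKE_i$ is diagonal. The sweep with factor 1 at the $s$ register positions is

$$C=I-\sum_{i=1}^sE_iK_i^{-1}E_i^TK.$$

It satisfies

$$C^2=C,\qquad C^TK=KC,\qquad CE_i=0,\qquad E_i^TKC=0\quad(1\le i\le s).\tag{2.4}$$

**Theorem 2.** *Let $K$ be a grid matrix and $p\ge3c$. Let $H$ be computed by a program of length $n\ge1$ with $s\le(c/2-3)^d$ registers, and let $P=(P_1,\dots,P_t)$ with each $P_i$ cellwise. Then*

$$C(I-PHP^TK)C$$

*is a product of $O(n)$ sweeps. Bounded data give bounded factors.*

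*Proof.* We regard $w_i=E_i^TK\xi$ as the content of register $i$. We first show that each instruction (2.3) can be executed in $O(1)$ sweeps without changing $C\xi$. For $w_i\leftarrow0$, use the factor 1 at the $i$th position. For the second instruction we must produce

$$I+E_iK_i^{-1}D\Sigma D'E_j^TK.\tag{2.5}$$

Let $\Sigma$ have direction $l$, and fix $l'\ne l$. The *wires* are the first-component grid lines in direction $l$ through the nodes $\text{tap}-\mathbf e_{l'}$. Each line of cells has one wire. The wires are coupled neither to each other nor to the register positions. Each tap is coupled to exactly one wire unknown, its *contact*.

Number the unknowns of a wire $1,\dots,p$ in the orientation of $\Sigma$. Put $\tau_k=0$ for $k=1$, and also at one unknown between any two consecutive contacts that belong to different segments. Elsewhere put $\tau_k=-1/|K_{k,k-1}|$. Let $W$ be the sweep in this orientation with factors $\tau_kK_{kk}$ on the wires and zero elsewhere. These factors are nonpositive, so $W^{-1}$ is a sweep in the opposite orientation, with factors in $[0,1)$.

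On a wire, the vector $\delta=\xi-W\xi$ satisfies $\delta_k=\tau_k\big((K\xi)_k-K_{k,k-1}\delta_{k-1}\big)$. Put $\sigma_k=\prod_{h=2}^k\operatorname{sign}K_{h,h-1}$. Then $\delta_k=0$ where $\tau_k=0$, and elsewhere

$$\sigma_k\delta_k=\sigma_{k-1}\delta_{k-1}+\sigma_k\tau_k(K\xi)_k.$$

Taking $\xi$ supported on the taps, we obtain

$$E_0^TKWE_0=K_0-D_1\Sigma D_2.$$

Here $D_1,D_2$ are diagonal, with the nonzero entries $\sigma_kK_{ak}$ and $\sigma_k\tau_kK_{ka}$ for a tap $a$ with contact $k$. Define

$$N_0=-E_iK_i^{-1}DD_1^{-1}E_0^TK,\qquad N_1=N_0W,\qquad N_2=E_0D_2^{-1}D'E_j^TK.$$

Lemma 1 provides $I\pm N_0$ and $I\pm N_2$. Since $WE_i=E_i$, we have $I\pm N_1=W^{-1}(I\pm N_0)W$ and $N_1^2=N_2^2=N_2N_1=0$. Thus (2.2) yields

$$I+E_iK_i^{-1}(D\Sigma D'-D'')E_j^TK,\qquad D''=DD_1^{-1}K_0D_2^{-1}D'.$$

As $D''$ is diagonal, Lemma 1 provides $I+E_iK_i^{-1}D''E_j^TK$. The product of these last two matrices is (2.5).

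The matrices $CP_i$ are cellwise, because a register position is coupled only to its own cell. By (2.4), Lemma 1 applies to steps 2 and 4 of the following procedure, in which $\xi$ denotes the initial error.

1. Apply $C$. All registers become zero.
2. Apply $I+E_iK_i^{-1}(CP_i)^TK$ for $i=1,\dots,t$. The first $t$ registers now contain $P^TKC\xi$.
3. Execute the program. They now contain $HP^TKC\xi$.
4. Apply $I-CP_iE_i^TK$ for $i=1,\dots,t$. This leaves the registers unchanged and subtracts $CPHP^TKC\xi$ from the error.
5. Apply $C$. This removes the changes made in steps 2 and 3.

The final error is $C\xi-CPHP^TKC\xi$. □

## 3. Determination of the relaxation factors

Until the end of the proof of Theorem 3, all weights lie in $[1,\Lambda]$. The notation $X\lesssim Y$ means $X\le\mathrm{const}\cdot Y$ with a constant depending only on $d,c,\Lambda$. For matrices the order is the semidefinite one. We shall choose $c$ depending only on $d$.

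We need a multilevel preconditioner formed from boundedly many scans, although the number of levels grows. Nested grids share their grid lines, so we shift the levels onto disjoint lines.

For $0\le k<J$, let $\Phi_k$ be the matrix of piecewise linear interpolation to $\{1,\dots,q\}$ from the multiples of $2^k$ in this set, with zero values at $0$ and $q+1$. Define $\Psi_k$ in the same way from the set $I_k$ of *odd* multiples of $2^k$. Put

$$\hat\Phi_k=2^{k(1-d/2)}\Phi_k^{\otimes d},\qquad \hat\Psi_k=2^{k(1-d/2)}\Psi_k^{\otimes d},\qquad H_0=\sum_k\hat\Psi_k\hat\Psi_k^T.$$

We quote the optimality of the BPX preconditioner [5, 15] for multilinear elements on a cube, whose scaled stiffness matrix is spectrally equivalent to $\Delta_q$. It states that, with constants depending only on $d$,

$$\Delta_q^{-1}\lesssim\sum_{k=0}^{J-1}\hat\Phi_k\hat\Phi_k^T\lesssim\Delta_q^{-1}.\tag{3.1}$$

**Lemma 2.** *(a) The matrix $H_0$ is computed by a program whose length, number of registers and coefficients are bounded in terms of $d$.*

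*(b) Let $A$ be a diffusion matrix, and let the columns of $P$ be the indicator vectors of the cells. Then*

$$PH_0P^T\lesssim A^{-1}\lesssim I+PH_0P^T.$$

*Proof.* (a) Let $T=\operatorname{tridiag}(-1,2,-1)$ have order $q$, and let $\Sigma$ be the lower triangular matrix of ones. From $(T^{-1})_{ij}=\min(i,j)-ij/(q+1)$ we get

$$T^{-1}=\Sigma\Big(I-\frac{\Sigma+\Sigma^T-I}{q+1}\Big)\Sigma^T.$$

Hence $(T^{-1})^{\otimes d}$ has a program of the required kind.

Second differences of a piecewise linear function vanish away from its knots. So $T\Psi_k=\iota_kT_k$, where $\iota_k$ is extension by zero from $I_k$, and $T_k$ is symmetric and tridiagonal with entries of modulus at most 2. The sets $I_k$ are disjoint, and therefore

$$H_0=(T^{-1})^{\otimes d}F^2(T^{-1})^{\otimes d},\qquad F=\sum_k2^{k(1-d/2)}(\iota_kT_k\iota_k^T)^{\otimes d}.$$

The matrix $F$ is a bounded diagonal matrix times $F_1\cdots F_d$, where $F_l$ applies $T_k$ in direction $l$ on $I_k^d$, for all $k$ at once. Since $d\ge2$, a grid line meets $I_k^d$ for at most one $k$. On each line, $F_l$ is thus a tridiagonal matrix on one set of marked points.

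Its subdiagonal part is a sum of two terms $D\Sigma D'$. In the first, the segments contain the pairs of marked points $(1,2),(3,4),\dots$, and in the second the pairs $(2,3),(4,5),\dots$. The matrix $D'$ selects the first point of each pair, and $D$ carries the coefficient at the second. The superdiagonal part is treated in the same way.

(b) Let $\ell\ge1$ and $k+\ell<J$. Write $\Psi_k=\Phi_kY$ and $\Phi_{k+\ell}=\Phi_kZ$, and let $X$ consist of the rows of $Z$ belonging to $I_k$. Row and column sums give

$$\|Y\|\le\sqrt2,\qquad \|X\|\le\|Z\|\le2^{\ell/2}.$$

The bound on $Y$ holds at every level. The matrix $Z-YX$ records the error of interpolating the coarse hat functions at $I_k$. Its rows vanish except at the multiples of $2^{k+\ell}$, where they form $2^{-\ell-1}\operatorname{tridiag}(-1,2,-1)$. Hence $\|Z-YX\|\le2^{1-\ell}$, and

$$\|Z^{\otimes d}-(YX)^{\otimes d}\|\le d\,2^{1-\ell}\,2^{(\ell+1)(d-1)/2}.$$

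For a vector $r$ put $\varphi_k=\|\hat\Phi_k^Tr\|$ and $\psi_k=\|\hat\Psi_k^Tr\|$. The identity

$$\hat\Phi_{k+\ell}=2^{\ell(1-d/2)}\big[\hat\Psi_kX^{\otimes d}+\hat\Phi_k\big(Z^{\otimes d}-(YX)^{\otimes d}\big)\big]$$

gives

$$\varphi_{k+\ell}\le2^\ell\psi_k+d\,2^{(d+1-\ell)/2}\varphi_k.$$

Fix $\ell=\ell(d)$ so that the last coefficient is at most $1/2$. For $k<\ell$ use $\varphi_k\le2^k\|r\|$. Taking Euclidean norms over $k$ and absorbing the last term, we get $\sum\varphi_k^2\lesssim\|r\|^2+\sum\psi_k^2$. Also $\psi_k\le2^{d/2}\varphi_k$. By (3.1),

$$H_0\lesssim\Delta_q^{-1}\lesssim I+H_0.\tag{3.2}$$

It remains to pass to the fine grid. We have $P^T\Delta_pP\le(3c)^{d-1}\Delta_q$, so $P\Delta_q^{-1}P^T\lesssim A^{-1}$. For $v\in\mathbb R^{\Omega_p}$, let $\bar v$ be its restriction to the taps. Summing differences along paths of bounded length gives $\|v-P\bar v\|+\|\bar v\|_{\Delta_q}\lesssim\|v\|_A$. Hence

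$$r^Tv\lesssim\big(\|r\|+\|P^Tr\|_{\Delta_q^{-1}}\big)\|v\|_A$$

for all $r,v$. This means $A^{-1}\lesssim I+P\Delta_q^{-1}P^T$. The claim follows from (3.2) and $PP^T\lesssim I$. □

The next lemma treats the pressure. Its proof is the usual flux argument for staggered grids (compare [8, 14]), with the constant vector $\mathbf 1$ handled separately.

**Lemma 3.** *For a Stokes matrix,*

$$S\le dI,\qquad \mathbf 1^TS\mathbf 1\le dp^{d-1},\qquad S^{-1}\lesssim I+p^{1-d}\mathbf 1\mathbf 1^T.$$

*Proof.* The first bound follows from $\|B^Tx\|^2\le d\|x\|_A^2$. The $l$th component of $B\mathbf 1$ is the indicator of the face $i_l=1$. The boundary edges in $\|x\|_A^2$ therefore give

$$|x^TB\mathbf 1|\le(dp^{d-1})^{1/2}\|x\|_A,\tag{3.3}$$

which is the second bound. Since $A\lesssim I$, we also have $\mathbf 1^TS\mathbf 1\gtrsim p^{d-1}$.

Write $y=y_0+t\mathbf 1$ with $\mathbf 1^Ty_0=0$, and regard $y_0$ as piecewise constant on the unit cubes of $[0,p]^d$. By [10, Ch. I, Cor. 2.4] and scaling, there is a field $\mathbf w\in H_0^1((0,p)^d)^d$ with $\operatorname{div}\mathbf w=-y_0$ and $\|\nabla\mathbf w\|_{L^2}\lesssim\|y_0\|$. Extend it by zero.

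Let $x_i^{(l)}$ be the integral of $\mathbf w_l$ over the lower face of cube $i$ in direction $l$. This integral vanishes for $i\notin\Omega_p$. The divergence theorem gives $B^Tx=y_0$. The trace and Poincaré inequalities on pairs of adjacent cubes give $\|x\|_A\lesssim\|y_0\|$.

Thus $\|y_0\|^2=x^TBy\lesssim\|y_0\|\,\|y\|_S$, so $\|y_0\|\lesssim\|y\|_S$. Next,

$$|t|p^{(d-1)/2}\lesssim\|t\mathbf 1\|_S\le\|y\|_S+\sqrt d\,\|y_0\|\lesssim\|y\|_S.$$

Hence $g^Ty\lesssim(\|g\|+p^{(1-d)/2}|\mathbf 1^Tg|)\|y\|_S$ for all $g,y$, which is the third bound. □

We also need a standard estimate for successive corrections.

**Lemma 4.** *Let $M$ be positive definite and $C$ an $M$-orthogonal projector. If $0\le H_i\le M^{-1}\le\kappa(H_1+H_2)$ for $i=1,2$, then*

$$\|(I-H_2M)C(I-H_1M)C\|_M^2\le1-\frac1{20\kappa}.$$

*Proof.* All norms are $M$-norms. Let $\xi_0,\dots,\xi_4$ be the successive vectors, and put $\delta^2=\|\xi_0\|^2-\|\xi_4\|^2$. Each of the four factors is $I-X$ with $X$ selfadjoint and $0\le X\le I$. For the vector $\xi$ on which it acts,

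$$\|X\xi\|^2\le\|X^{1/2}\xi\|^2\le\|\xi\|^2-\|(I-X)\xi\|^2\le\delta^2.$$

Hence $\|\xi_j-\xi_0\|\le j\delta$. It follows that $\|(H_1M)^{1/2}\xi_0\|\le2\delta$ and $\|(H_2M)^{1/2}\xi_0\|\le4\delta$. Therefore $\|\xi_0\|^2\le20\kappa\delta^2$. □

We can now prove the main result.

**Theorem 3.** *Let $K$ be a diffusion or Stokes matrix on $\Omega_p$, $d\ge2$, with weights in $[1,\Lambda]$. There is a product $\mathcal U$ of forward and backward sweeps with*

$$\|\mathcal U\|_*\le\tfrac12,$$

*such that the number of sweeps and the moduli of all factors are bounded in terms of $d$ and $\Lambda$ only. With this cycle repeated, Algorithm 1 reduces the error by a factor $\varepsilon\le1/2$ in $O(\log(1/\varepsilon))$ steps, uniformly in $p$.*

*Proof.* We use two programs: the one for $H_0$, and one for the matrix $\mathbf 1\mathbf 1^T$ on $\Omega_q$, which is a product of $d$ line totals. Choose $c=c(d)$ so that both have enough registers, and assume first that $p\ge3c$.

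*Diffusion.* By Lemma 2, there is a constant $\theta>0$ with $H_1=\theta PH_0P^T\le A^{-1}$. By Theorem 2, $C(I-H_1A)C$ is a product of boundedly many sweeps with bounded factors.

Write $A=D-L-L^T$. A symmetric Gauss–Seidel step is $I-H_2A$ with $H_2^{-1}=A+LD^{-1}L^T$, so $I\lesssim H_2\le A^{-1}$. Lemma 2 gives $A^{-1}\lesssim H_1+H_2$. By Lemma 4, a bounded power of $(I-H_2A)C(I-H_1A)C$ has norm at most $1/2$.

*Stokes.* Let $\mathcal V$ apply the cycle just constructed to each velocity component, with zero factors on the pressure. It fixes $\xi_y$ and at least halves $\|\xi_x+A^{-1}B\xi_y\|_A$. With $\mathcal V_\infty\xi=(-A^{-1}B\xi_y,\xi_y)$, we therefore have

$$\|\mathcal V_\infty\|_*\le\sqrt2,\qquad \|\mathcal V^k-\mathcal V_\infty\|_*\le\sqrt2\cdot2^{-k}.$$

Now put

$$H_1=\frac{\mathbf 1\mathbf 1^T}{dp^{d-1}},\qquad H_2=\frac Id,\qquad \mathcal Y_i\xi=(\xi_x,\ \xi_y+H_iB^T\xi_x).$$

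Lemma 3 gives $H_i\le S^{-1}\lesssim H_1+H_2$. In particular $\|\mathcal Y_i\|_*\le2$. The matrix $\mathcal Y_2$ is one sweep over the pressure with factor $-1/d$. Theorem 2, with $P$ formed from the pressure indicators of the cells, produces $C\mathcal Y_1C$ in boundedly many sweeps with bounded factors.

Here $C$ fixes $\xi_y$ and acts on $\xi_x+A^{-1}B\xi_y$ as an $A$-orthogonal projector. Hence $\|C\|_*\le1+\sqrt2$ and $C\mathcal V_\infty=\mathcal V_\infty C=\mathcal V_\infty$. It follows that

$$\mathcal U_k=\mathcal V^k\mathcal Y_2\mathcal V^kC\mathcal Y_1C\mathcal V^k$$

satisfies $\|\mathcal U_k-\mathcal U_\infty\|_*\lesssim2^{-k}$, where

$$\mathcal U_\infty\xi=(-A^{-1}B\xi_y',\xi_y'),\qquad \xi_y'=(I-H_2S)(I-H_1S)\xi_y.$$

By Lemma 4 with the identity as projector, $\|\mathcal U_\infty^j\|_*\le\sqrt2\,\eta^j$ for some $\eta=\eta(d,\Lambda)<1$. Choose $j$ so that this is at most $1/4$. Then choose $k$ so that $\|\mathcal U_k^j-\mathcal U_\infty^j\|_*\le1/4$. Both choices are independent of $p$, and we take $\mathcal U=\mathcal U_k^j$.

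If $p<3c$, then $A^{-1}\lesssim I$ and $S^{-1}\lesssim I$. Both arguments then apply with $H_1=0$ and $C=I$. □

No linear system has to be solved to find these factors. Once the constants depending on $d$ and $\Lambda$ are fixed, each factor is given by a formula in $p$, the position of the unknown, and nearby entries of $K$.

In two dimensions, Theorem 2 also gives a direct method, with no assumption on the size of the coefficients.

**Theorem 4.** *Let $d=2$, and let $K$ be a grid matrix whose principal submatrix on every rectangle of nodes is nonsingular. For $p\ge p_0(\nu)$, there are real factors for which Algorithm 1 reaches the exact solution in $O(\log p)$ steps, for every right-hand side and starting vector. The implied constant depends only on $\nu$.*

The hypothesis holds for every positive definite grid matrix. It also holds for every Stokes matrix with positive weights. Indeed, on a rectangle the block of $A$ is positive definite, and the first component of the block of $B$ is unit triangular.

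*Proof.* Let $\Gamma$ be the set of unknowns on the outermost layers of the cells. Each cell contains at most $t=12c\nu$ of them. The interior $\mathcal I$ of a cell is a rectangle, and it is coupled only to that cell.

*Step 1: the interiors.* We have

$$\mathbb R^N=\mathbb R^{\mathcal I}\oplus\{\xi:(K\xi)_{\mathcal I}=0\}.$$

The matrices of Lemma 1(a) with $u,v\in\mathbb R^{\mathcal I}$ fix the second summand and induce all transvections of the first. By Gaussian elimination, boundedly many of them induce any prescribed map of determinant 1.

For a first-component unknown $a\in\mathcal I$, the relaxation $R_a(1)$ also fixes the second summand. On the first it induces a projector with one-dimensional kernel. Any two such projectors are conjugate by a map of determinant 1. We can therefore produce the projector that deletes any given coordinate of $\mathbb R^{\mathcal I}$.

The product of these projectors is the exact block relaxation of $\mathcal I$. Colouring the cells as in Lemma 1(b), we obtain the block relaxation $\Pi$ of all interiors in $O(1)$ sweeps.

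*Step 2: reduction to a program.* Let $\hat K$ be the Schur complement of $K$ on $\Gamma$. Let $P=(P_1,\dots,P_t)$ consist of the unit vectors of $\Gamma$, and let $H=\hat K^{-1}$, both padded with zeros where necessary. Since $(K\Pi\xi)_\Gamma=\hat K\xi_\Gamma$, the vector $(I-PHP^TK)\Pi\xi$ vanishes on $\Gamma$. So $\Pi$ annihilates it. The register positions are interior, so $C\Pi=\Pi C=\Pi$. Thus

$$\Pi\,C(I-PHP^TK)C\,\Pi=0.$$

We shall compute $H$ with $O(t^2J)$ instructions and $2t+s_0$ registers, where $s_0$ is an absolute constant. For large $c=c(\nu)$ we have $24c\nu+s_0\le(c/2-3)^2$, and Theorem 2 then completes the proof.

*Step 3: nested dissection.* The matrix $\hat K$ couples only points of $\Omega_q$ at distance at most 1. Its principal submatrix on a rectangle of cells is a Schur complement of the corresponding submatrix of $K$, and so is nonsingular.

For $1\le k\le J$, deleting the rows and columns of $\Omega_q$ with index divisible by $2^k$ leaves squares of side $2^k-1$. The *cross* $X$ of such a square is the union of its middle row and middle column. Its *frame* $Y$ consists of the points of $\Omega_q$ at distance 1 from the square. The crosses of all levels partition $\Omega_q$.

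Eliminate the crosses in order of increasing $k$. In the Schur complement $M$ current at level $k$, a cross is coupled only to its frame. The pivot $M_{XX}$ is nonsingular, being the Schur complement of the square with respect to its four subsquares. Thus $\hat K^{-1}$ is applied by

$$w_Y\leftarrow w_Y-M_{YX}M_{XX}^{-1}w_X\qquad(k=1,\dots,J),$$

followed by

$$w_X\leftarrow M_{XX}^{-1}(w_X-M_{XY}w_Y)\qquad(k=J,\dots,1),$$

for all squares of level $k$.

Each of these $2J$ stages has the form $w\leftarrow w+Gw$. We accumulate $Gw$ in $t$ further registers, add it to $w$, and clear those registers.

To form $Gw$, colour the squares with four colours so that the framed squares of one colour are disjoint. Cut each cross and frame into boundedly many straight pieces of length at most $2^k-1$. Then $G$ is a sum of $O(t^2)$ terms. Each term maps one piece in one register to one piece in one register, by an arbitrary matrix $(g_{ji})$, simultaneously in disjoint rectangles.

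Suppose that the source piece is horizontal and the target vertical. Select the source by a diagonal matrix, and take column totals within each rectangle. This copies the $i$th source value along column $i$. Multiply by $g_{ji}$ at the point $(i,j)$, take row totals within each rectangle, and select the target.

The opposite case is symmetric. For parallel pieces, first copy the source to the perpendicular middle line by the same procedure. Each term takes boundedly many instructions and scratch registers, and the scratch registers are cleared and reused. □

## 4. Comparison with one-sided SOR

We now show that Theorem 3 needs both the backward sweeps and factors outside the classical interval.

**Theorem 5.** *(a) Let $K$ be $\Delta_p$ or a Stokes matrix with weights in $[1,\Lambda]$, and let $p\ge8$. There is $\varepsilon_0=\varepsilon_0(d,\Lambda)>0$ such that every product of at most $p/(8\nu)$ forward sweeps, with arbitrary real factors, has energy norm at least $\varepsilon_0$.*

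*(b) For $K=\Delta_p$, every product of $k$ forward or backward sweeps with all factors in $[0,2]$ has energy norm at least $1-\pi k\sqrt{2d/p}$.*

*Proof.* (a) Suppose that $K\xi$ vanishes on a half-space $i_l<a$. Within one component, the earlier neighbours of a node $i$ are among the nodes $i-\mathbf e_{l'}$. By induction, a forward sweep over one component changes nothing in the half-space. Afterwards the residual still vanishes for $i_l<a-1$. So if $K\xi$ vanishes for $i_l<p/2$, the final error $\xi'$ agrees with $\xi$ for $i_l<3p/8$.

For a Stokes matrix, let $g$ be the indicator of $\{i:\min_li_l>p/2\}$, and let $K\xi=(0,g)$. By Lemma 3,

$$\|\xi\|_*^2=2g^TS^{-1}g\lesssim p^{d+1}.$$

The values on all the faces $i_l=1$ are unchanged. Hence

$$(\xi_x')^TB\mathbf 1=\xi_x^TB\mathbf 1=g^T\mathbf 1\ge(p/2)^d,$$

and (3.3) gives $\|\xi'\|_*^2\gtrsim p^{d+1}$.

For $\Delta_p$, define $\sigma>0$ by $\cosh\sigma=1+(d-1)(1-\cos\frac\pi{p+1})$, so that $\sigma$ has exact order $1/p$. Take

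$$\xi_i=\sinh\big(\sigma\min(i_1,p+1-i_1)\big)\prod_{l\ge2}\sin\frac{\pi i_l}{p+1}.$$

Then $\Delta_p\xi$ vanishes for $i_1<p/2$, and $\|\xi\|_*^2\lesssim p^{d-2}$. On the plane $i_1=\lfloor p/4\rfloor$ we have $\sum(\xi_i')^2=\sum\xi_i^2\gtrsim p^{d-1}$. The Cauchy–Schwarz inequality along the lines from this plane to the boundary gives $\|\xi'\|_*^2\gtrsim p^{d-2}$.

(b) Start from the lowest eigenvector $\phi$ of $\Delta_p$, with $\|\phi\|_*=1$. Then $\|\Delta_p\phi\|\le\pi\sqrt d/p$. Relaxations with factors in $[0,2]$ do not increase the energy norm.

A lexicographic sweep equals the sweep that visits the planes $\sum_li_l=\mathrm{const}$ in turn, because both orders orient every edge in the same way. There are at most $dp$ such planes, and the unknowns of one plane are uncoupled. The increment $\delta$ on one plane therefore satisfies $2d\|\delta\|^2=\|\delta\|_*^2\le4$.

So the increment of a whole sweep has Euclidean norm at most $\sqrt{2p}$. It changes $\phi^T\Delta_p\xi$ by at most $\pi\sqrt{2d/p}$. This quantity starts at 1 and is at most $\|\xi\|_*$. □

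The order $p$ in part (a) is sharp. For the model problems, a backward sweep is a product of at most $\nu dp$ forward sweeps, one for each component and plane. Hence Theorem 3 gives any fixed error reduction with $O(p)$ forward sweeps.

Table 1 collects the results for the five-point Laplacian. Its rows for forward sweeps, bounded factors and the exact solution also hold for Example 1 of [17].

**Table 1.** Number of point sweeps for $d=2$ and large $p$. Except in the last row, the error is reduced by a fixed, sufficiently small factor.

| Method | Sweeps | Source |
|---|---|---|
| Optimal SOR | $\Theta(p)$ | [19] |
| Forward sweeps, best variable factors | $\Theta(p)$ | Theorems 3, 5(a) |
| SSOR with Chebyshev acceleration | $O(\sqrt p)$ | [19] |
| Symmetric sweeps, factors in $[0,2]$ | $\Omega(\sqrt p)$ | Theorem 5(b) |
| Symmetric sweeps, checkerboard factors | $O(\sqrt p)$ | Theorem 1 |
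| Symmetric sweeps, best bounded factors | $O(1)$ | Theorem 3 |
| Symmetric sweeps, exact solution | $O(\log p)$ | Theorem 4 |

## 5. Conclusion

With variable relaxation factors, point SSOR solves the model Stokes and diffusion systems of bounded contrast in $O(N\log(1/\varepsilon))$ operations, and it updates no vector other than the iterate. For the Stokes system and the Laplacian, it beats every one-sided lexicographic point SOR method by a factor of order $p$ at a fixed small tolerance.

The cycles in Theorems 3 and 4 are very long, and we do not propose them as practical competitors of multigrid. The factors in Theorem 4 need not be bounded, and rounding errors have not been analysed. It remains open how short a mesh-independent cycle can be, and in particular whether a single pair of forward and backward sweeps, repeated, can suffice.
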